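# Yuan's lemma for many quadratic forms and Hopf invariant one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the maximum of $r\ge 2$ real quadratic forms is nonnegative on $\mathbb R^n$. Chen and Yuan conjectured that some convex combination of the forms has at most $r-2$ negative eigenvalues, and proved this for $r=3$. The conjectured bound follows from a spectral sequence of Agrachev. We show that it can be lowered to $r-3$ for every $r$ except $2,3,4,6,10$, and that in these five cases it cannot be lowered. The new bound is attained for $r=5,7,8,9,11,12,13,15,19$. In particular, the best bound independent of $n$ is determined for all $r\le 13$.

**Key words.** quadratic forms – convex combination – negative eigenvalues – Hopf invariant

## 1. Introduction

Yuan [13] proved that two quadratic forms whose maximum is everywhere nonnegative have a positive semi-definite convex combination. For three forms, Chen and Yuan [7] obtained the following substitute.

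**Theorem 1.** *If $C_1,C_2,C_3\in\mathbb R^{n\times n}$ are symmetric and $\max_i x^TC_ix\ge0$ for all $x\in\mathbb R^n$, then some convex combination of $C_1,C_2,C_3$ has at most one negative eigenvalue.*

For $r\ge2$, let $\nu(r)$ be the least integer with the following property: for every $n$, any symmetric matrices $C_1,\dots,C_r\in\mathbb R^{n\times n}$ satisfying

$$\max_{1\le i\le r}x^TC_ix\ge0\qquad\text{for all }x\in\mathbb R^n\tag{1}$$

have a convex combination with at most $\nu(r)$ negative eigenvalues. This number arises in second order optimality conditions. For instance, (1) holds whenever $0$ solves

$$\min\ x^TC_1x\qquad\text{s.t.}\quad x^TC_ix\le0,\quad i=2,\dots,r,\tag{2}$$

and then $\nu(r)$ bounds the number of negative eigenvalues of the Hessian of a suitable Fritz John Lagrangian. The paper [7] ends with the conjecture that $\nu(r)\le r-2$.

Several later extensions of Yuan's result keep the semi-definite conclusion under extra hypotheses. Haeser [8] treated matrices spanning a space of dimension at most two. Song and Xia [11] treated, for $n\ge3$, matrices in a space of dimension three that contains a definite matrix. Ai, Liang and Yuan [4] gave conditions for three real or four Hermitian forms.

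The work closest to ours is topological. Agrachev [2] and Agrachev and Lerario [3] constructed spectral sequences that compute the homology of a system of quadratic inequalities from the inertia of the combinations of its forms. Blekherman and Dunbar [5] applied them to three quadrics. The inequality $\nu(r)\le r-2$ follows from [3, Theorem A] by a dimension count like that in [3, Corollary 3], so we do not regard it as new. It is the best general upper bound that we know of.

The purpose of this paper is to go below it. We prove that

$$\nu(r)=r-2\ \text{ for } r\in\{2,3,4,6,10\},\qquad \nu(r)\le r-3\ \text{ for all other } r\ge2.\tag{3}$$

Together with explicit examples, this gives the following exact values.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 15 | 19 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\nu(r)$ | 0 | 1 | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 | 12 | 16 |

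Thus five forms never require more negative eigenvalues than four forms do.

The proof runs as follows. Suppose that every convex combination has at least $m=r-2\ge1$ negative eigenvalues. After a small perturbation, the negative eigenspaces form a vector bundle with nonzero Stiefel–Whitney class $w_m$ over a closed hypersurface in the space of multipliers. If the hypersurface were a sphere, a theorem of Milnor [9] would give $m\in\{1,2,4,8\}$. Related computations for families of constant index, including the Hopf maps, appear in [3, Section 7]. A general hypersurface imposes no such restriction: for every $m$, the $m$-torus embeds in $\mathbb R^{m+1}$ and carries a bundle of rank $m$ with $w_m\ne0$. Our main step uses (1) and Smith's inequality to extend a Thom isomorphism from the hypersurface to its whole exterior, where the eigenspaces need not form a bundle. The exterior contains a large sphere, and Adams' secondary operations [1] can be applied there.

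We first collect the topological tools, then prove the upper bound, and then give the examples and the main theorem.

We write $\operatorname{ind}C$ for the number of negative eigenvalues of $C$, counted with multiplicity, and $\lambda_1(C)\le\dots\le\lambda_n(C)$ for its eigenvalues. The closed unit ball of $\mathbb R^n$ is $B^n$. Cohomology has coefficients in $\mathbb Z_2$, and $\dim H^*$ is the sum of the dimensions in all degrees. Finite families of compact semi-algebraic sets can be triangulated simultaneously. For such sets, therefore, singular and sheaf cohomology agree and Mayer–Vietoris sequences are available. We refer to [10] for Thom and Stiefel–Whitney classes and to [12] for other standard topology.

## 2. Results and their proofs

We begin with two classical results. The first is Smith's inequality; see [6, Chapter III].

**Lemma 1.** *Let $\sigma$ be a continuous involution of a compact polyhedral pair $(Y,Z)$, with fixed sets $(Y^\sigma,Z^\sigma)$. Then, in Čech cohomology,*

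$$\dim H^*(Y^\sigma,Z^\sigma)\le\dim H^*(Y,Z).$$

The second is the decomposition of Steenrod squares due to Adem and Adams.

**Lemma 2.** *Let $m\ge1$ and $m\notin\{1,2,4,8\}$. Let $(Y,Z)$ be a CW pair, and let $\tau\in H^d(Y,Z)$, $d\ge1$, satisfy $Sq^i\tau=0$ for $0<i<m$. Then $Sq^m\tau$ is a finite sum of classes $\alpha(v)$, where $\alpha$ is a Steenrod operation and $v\in H^{d+i}(Y,Z)$ with $0<i<m$.*

If $m$ is not a power of two, the Adem relations even give $Sq^m\tau=0$. If $m=2^{l+1}\ge16$, the lemma follows from Adams' formula $Sq^m\tau=\sum a_{ij}\Phi_{ij}(\tau)$ [1, Theorem 4.6.1], which holds for suitable representatives of the secondary operations $\Phi_{ij}$. Here $0\le i\le j\le l$, $j\neq i+1$, and the degree $2^i+2^j-1$ of $\Phi_{ij}$ lies strictly between $0$ and $m$.

Call $\tau\in H^d(Y,Z)$, $d\ge1$, a *Thom class* of the pair $(Y,Z)$ if $a\mapsto a\tau$ is a bijection from $H^*(Y)$ to $H^*(Y,Z)$. It determines classes $W_i\in H^i(Y)$ by

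$$Sq^i\tau=W_i\tau.\tag{4}$$

We need a version of Milnor's theorem in which no bundle is given. It may be known to homotopy theorists. We include a proof, which uses the method of Cartan and Serre for killing cohomology classes.

**Lemma 3.** *Let $(Y,Z)$ be a finite CW pair with a Thom class $\tau$, where $Y$ is connected. If $m\ge1$ and $f:S^m\to Y$ is a continuous map with $f^*W_m\ne0$, then $m\in\{1,2,4,8\}$.*

*Proof.* We first describe a construction for any CW pair $(Y,Z)$ with a Thom class, where $Y$ is connected and each $H^j(Y)$ is finite dimensional.

Let $0\ne a\in H^i(Y)$ with $0<i<m$. For $i=1$, let $\pi:Y'\to Y$ be the double cover determined by $a$. For $i\ge2$, let $\pi$ be the pullback of the path fibration over $K(\mathbb Z_2,i)$ along a map representing $a$. Put $Z'=\pi^{-1}(Z)$. Then $Y'$ is connected and $\pi^*a=0$. Every map $S^m\to Y$ lifts to $Y'$, because $H^i(S^m)=0$.

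We claim that $\pi^*\tau$ is a Thom class of $(Y',Z')$. For $i=1$, multiplication by $\tau$ and $\pi^*\tau$ maps the transfer exact sequence of $Y'\to Y$ to that of $(Y',Z')\to(Y,Z)$. The claim follows from the five lemma.

For $i\ge2$, the fibre is $\Phi=K(\mathbb Z_2,i-1)$. Its cohomology forms a constant coefficient system, since the fibration is pulled back from a simply connected space. The absolute and relative Serre spectral sequences have second terms

$$H^p(Y)\otimes H^q(\Phi)\qquad\text{and}\qquad H^p(Y,Z)\otimes H^q(\Phi).$$

The relative sequence is a module over the absolute one [12, Chapter 9]. The element $\tau\otimes1$ lies in the bottom row, so it is a permanent cycle, and it represents $\pi^*\tau$. Multiplication by it is a morphism of spectral sequences which is bijective on the second terms. It is therefore bijective on the limits, and the claim follows.

The same sequences show that each $H^j(Y')$ is finite dimensional. After replacing $(Y',Z')$ by a CW approximation, we can repeat the construction.

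Apply it in turn to the members of a homogeneous basis of $\bigoplus_{0<i<m}H^i(Y)$, skipping those whose pullback is already zero. This gives a pair $(Y_1,Z_1)$. Do the same for $(Y_1,Z_1)$. We obtain maps

$$(Y_2,Z_2)\longrightarrow(Y_1,Z_1)\longrightarrow(Y,Z)$$

such that both $H^i(Y)\to H^i(Y_1)$ and $H^i(Y_1)\to H^i(Y_2)$ vanish for $0<i<m$. The pullbacks $\tau_1,\tau_2$ of $\tau$ are Thom classes, and $f$ lifts to $Y_2$ up to homotopy.

Suppose that $m\notin\{1,2,4,8\}$. By (4), $Sq^i\tau_1=0$ for $0<i<m$. Since $\tau_1$ is a Thom class, Lemma 2 gives

$$Sq^m\tau_1=\sum_l\alpha_l(a_l\tau_1),\qquad a_l\in H^*(Y_1),\quad 0<\deg a_l<m.$$

Every $a_l$ vanishes on $Y_2$, so $Sq^m\tau_2=0$. Since $\tau_2$ is a Thom class, $W_m$ vanishes on $Y_2$. Hence $f^*W_m=0$, a contradiction. $\square$

We now turn to quadratic forms. Let $k\ge1$, let $L$ be an affine map from $\mathbb R^k$ to the symmetric $n\times n$ matrices, and let $K\subset\mathbb R^k$ be compact, convex and semi-algebraic. Call $(L,K)$ *admissible* if

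$$\text{for every }x\in\mathbb R^n\text{ there is }t\in K\text{ with }x^TL(t)x\ge0.\tag{5}$$

For a closed semi-algebraic set $A\subset K$, put

$$S_A=\{(t,x)\in A\times S^{n-1}\mid x^TL(t)x\ge0\},$$

and let $P_A$ be the image of $S_A$ in $A\times\mathbb{RP}^{n-1}$. Under (5), the projections $S_K\to S^{n-1}$ and $P_K\to\mathbb{RP}^{n-1}$ have nonempty compact convex fibres. By the Vietoris–Begle theorem, they induce isomorphisms

$$H^*(S^{n-1})\cong H^*(S_K),\qquad H^*(\mathbb{RP}^{n-1})\cong H^*(P_K).\tag{6}$$

Let $E_t$ be the sum of the eigenspaces of $L(t)$ with negative eigenvalues, and let $F_t=E_t^\perp$. Shrinking the $E_t$-component to zero gives a deformation retraction of $\{x\ne0\mid x^TL(t)x\ge0\}$ onto $F_t\setminus\{0\}$. On a set where $\operatorname{ind}L(t)$ is constant, these spaces form vector bundles $E$ and $F$, and the retraction is continuous in $t$. Since $E\oplus F$ is trivial,

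$$w(E)\,w(F)=1.\tag{7}$$

The spectral sequence in the next proof is that of Agrachev [2]; see also [3, Section 2].

**Lemma 4.** *Let $(L,K)$ be admissible and let $m=\min_{t\in K}\operatorname{ind}L(t)$. Then $m\le k-1$. If $m=k-1\ge1$, then $w_m(E)\ne0$ on the compact set $\Omega=\{t\in K\mid\operatorname{ind}L(t)=m\}$.*

*Proof.* The sets $\Omega_j=\{t\in K\mid\operatorname{ind}L(t)\le j\}$ are compact and semi-algebraic, and they are empty for $j<m$. They lie in $\mathbb R^k$, so Alexander duality gives $H^p(\Omega_j)=0$ for $p\ge k$.

The fibre of $P_K\to K$ over $t$ retracts onto the projective space of $F_t$. Let $q\ge0$. If $t\in\Omega_{n-1-q}$, restriction identifies $H^q(\mathbb{RP}^{n-1})$ with the $q$-th cohomology of the fibre. For other $t$ the latter group is zero. By proper base change, the $q$-th direct image of $\mathbb Z_2$ is the constant sheaf on $\Omega_{n-1-q}$, extended by zero. The Leray spectral sequence is thus

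$$\mathcal E_2^{p,q}=H^p(\Omega_{n-1-q})\ \Longrightarrow\ H^{p+q}(P_K).\tag{8}$$

Let $u$ denote the first Stiefel–Whitney class of the tautological line bundle on $\mathbb{RP}^{n-1}$, and also its pullbacks. By (6), $u^{n-1}\ne0$ on $P_K$. The terms of total degree $n-1$ in (8) are groups $H^p(\Omega_p)$, which vanish unless $m\le p\le k-1$. Hence $m\le k-1$.

Now let $m=k-1\ge1$, and put $d=n-m$. By (5), $d\ge1$. The only nonzero term of total degree $n-1$ is $\mathcal E_2^{m,d-1}=H^m(\Omega)$. Restriction maps it isomorphically to the corresponding term for $P_\Omega\to\Omega$. In both spectral sequences the rows $q>d-1$ vanish, so no nonzero differential arrives at this position. Thus restriction is injective on $\mathcal E_\infty^{m,d-1}$, and hence on $H^{n-1}(P_K)$. It follows that $u^{n-1}\ne0$ on $P_\Omega$, and therefore on its deformation retract, the projective bundle $\mathbb P(F)$.

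Consider the polynomials

$$p_E(z)=\sum_{i=0}^m w_i(E)z^{m-i},\qquad p_F(z)=\sum_{i=0}^d w_i(F)z^{d-i}$$

over $H^*(\Omega)$. We have $p_Ep_F=z^n$ by (7), and $p_F(u)=0$ on $\mathbb P(F)$ by the projective bundle relation. If $w_m(E)=0$, then $z$ divides $p_E$, so $p_F$ divides $z^{n-1}$. This would give $u^{n-1}=0$ on $\mathbb P(F)$, which is false. $\square$

Next we replace $\Omega$ by a connected hypersurface.

**Lemma 5.** *Let $(L,K)$ be admissible, with $\min_{t\in K}\operatorname{ind}L(t)=m=k-1\ge1$. Then there are an admissible pair $(L',K')$, with $K'$ a closed ball in $\mathbb R^{k}$, and a closed connected smooth semi-algebraic hypersurface $M\subset\operatorname{int}K'$ such that $\operatorname{ind}L'=m$ on $M$ and the negative bundle of $L'$ has $w_m\ne0$ on $M$.*

*Proof.* Choose $\varepsilon>0$ with $\lambda_m(L(t))<-\varepsilon$ on $\Omega$. Put $L'=L+\varepsilon I$, and let $K'$ be a closed ball containing $K$ in its interior. This pair is admissible. The open set

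$$G=\{t\in\operatorname{int}K'\mid\lambda_m(L'(t))<0<\lambda_{m+1}(L'(t))\}$$

contains $\Omega$. The negative bundle of $L'$ over $G$ extends $E|_\Omega$, and we again call it $E$.

By Urysohn's lemma and the Weierstrass theorem, there is a polynomial $h$ with $h<1/3$ on $\Omega$ and $h>2/3$ on $K'\setminus G$. Choose a regular value $c\in(1/3,2/3)$, and put

$$N=\{t\in K'\mid h(t)\le c\},\qquad N'=\{t\in K'\mid h(t)\ge c\}.$$

Then $\Omega\subset N\subset G$, so $w_m(E)\ne0$ on $N$ by Lemma 4. The set $N\cap N'$ is a closed smooth hypersurface in $G$. Since $H^m(K')=0$, the Mayer–Vietoris sequence shows that $H^m(N)\to H^m(N\cap N')$ is injective. Take for $M$ a component of $N\cap N'$ on which $w_m(E)\neq0$. $\square$

The following lemma is the main step. It assumes nothing about the index of $L$ away from $M$.

**Lemma 6.** *Let $m\ge1$ and let $(L,K)$ be admissible, where $K$ is a closed ball in $\mathbb R^{m+1}$. Let $M\subset\operatorname{int}K$ be a closed connected smooth semi-algebraic hypersurface on which $\operatorname{ind}L=m$ and $w_m(E)\ne0$. Let $D$ be the compact region bounded by $M$, and let $O=K\setminus\operatorname{int}D$. Then the pair $(O\times B^n,S_O)$ has a Thom class whose class $W_m$ is nonzero on the sphere $\partial K\times\{0\}$.*

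*Proof.* By the Jordan–Brouwer theorem, $D$ and $O$ are connected, $D\cup O=K$ and $D\cap O=M$. Since $K$ is contractible, there is an exact sequence

$$0\to H^*(K)\to H^*(D)\oplus H^*(O)\to H^*(M)\to0.\tag{9}$$

Thus each of $H^*(D)$ and $H^*(O)$ injects into $H^*(M)$, and $H^m(D)\oplus H^m(O)\cong\mathbb Z_2$. Radial projection from an interior point of $D$ retracts $O$ onto $\partial K$. Consequently

$$H^m(D)=0,\qquad H^m(O)\xrightarrow{\ \cong\ }H^m(\partial K).\tag{10}$$

For $A=K,D,O,M$, put

$$T^*(A)=H^*(A\times B^n,S_A).$$

This is a module over $H^*(A\times B^n)=H^*(A)$. We first compute it for $K$ and $M$.

By (6) and the five lemma, projection onto $(B^n,S^{n-1})$ identifies $T^*(K)$ with $H^*(B^n,S^{n-1})$. So $T^*(K)$ is spanned by a single class $\theta$ of degree $n$.

Over $M$, the bundle $F$ has rank $d=n-m$. We have $d\ge1$, since $E$ is not trivial. The disc and sphere bundles of $F$ are deformation retracts of $M\times B^n$ and $S_M$, respectively. Hence $T^*(M)$ is free over $H^*(M)$ on the usual Thom class $\tau_M\in T^d(M)$ of $F$, and $Sq^i\tau_M=w_i(F)\tau_M$.

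The class $\theta|_M$ is the restriction to $F$ of the Thom class of the trivial bundle $E\oplus F$. That Thom class is the product of those of $E$ and $F$, and the Thom class of $E$ restricts to $w_m(E)$ on the zero section. Therefore

$$\theta|_M=w_m(E)\,\tau_M\ne0.\tag{11}$$

By (11), $T^*(K)\to T^*(D)\oplus T^*(O)$ is injective. The relative Mayer–Vietoris sequence thus gives an exact sequence

$$0\to T^*(K)\to T^*(D)\oplus T^*(O)\to T^*(M)\to0.\tag{12}$$

Comparing (9) and (12), we find

$$\dim T^*(D)+\dim T^*(O)=1+\dim H^*(M)=\dim H^*(D)+\dim H^*(O).\tag{13}$$

The involution $(t,x)\mapsto(t,-x)$ of $(A\times B^n,S_A)$ has fixed pair $(A\times\{0\},\emptyset)$. Lemma 1 gives $\dim T^*(A)\ge\dim H^*(A)$. In view of (13),

$$\dim T^*(A)=\dim H^*(A)\qquad\text{for }A=D\text{ and }A=O.\tag{14}$$

Since $M$ is connected, $T^d(M)=\{0,\tau_M\}$. By the surjectivity in (12), there are $A\in\{D,O\}$ and $\tau\in T^d(A)$ with $\tau|_M=\tau_M$. The map

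$$H^*(A)\to T^*(A),\qquad a\mapsto a\tau,$$

is injective, because its composition with restriction to $M$ is injective. By (14) it is bijective. So $\tau$ is a Thom class of $(A\times B^n,S_A)$.

By (11), $\theta|_A\ne0$. Hence $H^m(A)\cong T^n(A)\ne0$, and (10) forces $A=O$.

Finally, let $W=\sum_iW_i\in H^*(O)$ be given by (4). It is invertible, since $W_0=1$. We have $W|_M=w(F)$, so $W^{-1}|_M=w(E)$ by (7). The component of degree $m$ of $W^{-1}$ is therefore nonzero. By (10) it remains nonzero on $\partial K$. Thus $W|_{\partial K}\ne1$. As $\partial K$ is an $m$-sphere, this means that $W_m|_{\partial K}\ne0$. $\square$

These lemmas combine to give the upper bound.

**Theorem 2.** *Let $(L,K)$ be admissible, with $K\subset\mathbb R^k$ and $k\ge1$. Then $\operatorname{ind}L(t)\le k-1$ for some $t\in K$. If $k\notin\{1,2,3,5,9\}$, then $\operatorname{ind}L(t)\le k-2$ for some $t\in K$.*

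*Proof.* Let $m$ be the least index on $K$. Lemma 4 gives $m\le k-1$. Suppose that $m=k-1\ge1$. Lemma 5 provides a pair and a hypersurface to which Lemma 6 applies. Now apply Lemma 3 to $(O\times B^n,S_O)$ and the inclusion of the sphere supplied by Lemma 6. It gives $m\in\{1,2,4,8\}$, so $k\in\{2,3,5,9\}$. $\square$

For the lower bounds we use the classical Hopf maps and a direct sum construction. Note that $\nu(r)$ is finite by Theorem 2, so for each $r$ it is attained by some family of matrices.

**Lemma 7.**

(i) *$\nu(m+2)\ge m$ for $m\in\{0,1,2,4,8\}$.*

(ii) *$\nu(r+s-1)\ge\nu(r)+\nu(s)$ for $r,s\ge2$.*

*Proof.* (i) The case $m=0$ is trivial. Otherwise identify $\mathbb R^m$ with the real numbers, complex numbers, quaternions or octonions. For $x=(a,b)\in\mathbb R^{2m}$, put

$$\eta(x)=(|a|^2-|b|^2,\ 2ab)\in\mathbb R\times\mathbb R^m.$$

Then $|\eta(x)|=|x|^2$. For $v\in\mathbb R^{m+1}$, let $Q(v)$ be the symmetric matrix of the form $v^T\eta(x)$. Let $v_1,\dots,v_{m+2}$ be the vertices of a simplex containing $B^{m+1}$, and set $C_i=Q(v_i)-I$. Then

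$$\max_i x^TC_ix\ge|\eta(x)|-|x|^2=0.$$

Every convex combination of the $C_i$ has the form $Q(v)-I$. If the first coordinate of $v$ is nonnegative, this matrix is negative definite on $\{a=0\}$. Otherwise it is negative definite on $\{b=0\}$. In both cases its index is at least $m$.

(ii) Choose $A_1,\dots,A_r$ satisfying (1) whose convex combinations all have index at least $\nu(r)$. Choose $B_1,\dots,B_s$ likewise for $\nu(s)$. By compactness, adding a small positive multiple of $I$ to each matrix preserves these index bounds. We may therefore assume that both maxima are positive at nonzero vectors. Consider the $r+s-1$ block diagonal matrices

$$A_1\oplus B_1,\qquad A_i\oplus0\quad(2\le i\le r),\qquad0\oplus B_j\quad(2\le j\le s).\tag{15}$$

Let $(x,y)\ne0$, and suppose that all these forms except possibly the first are nonpositive at $(x,y)$. Then $x^TA_1x>0$ unless $x=0$, and $y^TB_1y>0$ unless $y=0$. So the first form is positive. Thus the maximum of the forms (15) is positive on the unit sphere, and (1) still holds after subtracting $\delta I$ from each matrix, for some $\delta>0$.

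A convex combination of the resulting matrices equals $(\alpha A-\delta I)\oplus(\beta B-\delta I)$, where $\alpha,\beta\ge0$, and $A$ and $B$ are convex combinations of the $A_i$ and the $B_j$, respectively. Its index is at least $\operatorname{ind}A+\operatorname{ind}B\ge\nu(r)+\nu(s)$. $\square$

We can now state the main theorem.

**Theorem 3.** *Let $r\ge2$, and let $C_1,\dots,C_r\in\mathbb R^{n\times n}$ be symmetric matrices with*

$$\max_{1\le i\le r}x^TC_ix\ge0\qquad\text{for all }x\in\mathbb R^n.$$

*Then there are $t_i\ge0$ with $\sum_{i=1}^rt_i=1$ such that*

$$\operatorname{ind}\Big(\sum_{i=1}^rt_iC_i\Big)\le\begin{cases}r-2,&r\in\{2,3,4,6,10\},\\ r-3,&\text{otherwise.}\end{cases}\tag{16}$$

*For $2\le r\le13$ and for $r=15,19$, no smaller bound is valid for all $n$.*

*Proof.* Identify the affine hyperplane $\{t\in\mathbb R^r\mid\sum t_i=1\}$ with $\mathbb R^{r-1}$. Let $K$ be the standard simplex in it, and let $L(t)=\sum t_iC_i$. The pair $(L,K)$ is admissible, and Theorem 2 with $k=r-1$ gives (16).

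Lemma 7(i) shows that (16) is attained for $r=2,3,4,6,10$. Both parts of Lemma 7 together give

$$\nu(a+b+3)\ge a+b\qquad\text{for }a,b\in\{0,1,2,4,8\}.$$

The pairs $(a,b)=(0,2)$, $(0,4)$, $(1,4)$, $(2,4)$, $(0,8)$, $(1,8)$, $(2,8)$, $(4,8)$, $(8,8)$ yield $\nu(r)\ge r-3$ for $r=5,7,8,9,11,12,13,15,19$, respectively. $\square$

As in Haeser's extension [8] of Yuan's result, the number of matrices can be replaced by the dimension of their span. There is also a Hermitian version, obtained by doubling multiplicities as in [7, Theorem 5].

**Theorem 4.** *Let $r\ge5$ and $r\ne6,10$. Let $C_1,\dots,C_N$ be $n\times n$ matrices whose real linear span has dimension at most $r$.*

(i) *If they are real symmetric and $\max_i x^TC_ix\ge0$ on $\mathbb R^n$, then some convex combination has at most $r-3$ negative eigenvalues.*

(ii) *If they are Hermitian and $\max_i z^*C_iz\ge0$ on $\mathbb C^n$, then some convex combination has at most $\lfloor(r-3)/2\rfloor$ negative eigenvalues.*

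*Proof.* (i) If the zero matrix is a convex combination of the $C_i$, there is nothing to prove. Otherwise some linear functional $\ell$ is positive on every $C_i$. The matrices $C_i/\ell(C_i)$ lie in an affine space of dimension at most $r-1$. Their convex hull is therefore $L(K)$ for some affine map $L$ and some convex polytope $K\subset\mathbb R^{r-1}$. The pair $(L,K)$ is admissible, so Theorem 2 gives a matrix in $L(K)$ of index at most $r-3$. A positive multiple of it is a convex combination of the $C_i$.

(ii) Replace each Hermitian matrix $X+\mathrm iY$, with $X,Y$ real, by the real symmetric matrix

$$\begin{pmatrix}X&-Y\\ Y&X\end{pmatrix}.$$

This operation is real linear, preserves the values of the quadratic form, and doubles the multiplicity of each eigenvalue. Now apply (i). $\square$

We have not determined $\nu(r)$ for every $r$. The first case left open is $r=14$, where Theorem 3 and Lemma 7 give $10\le\nu(14)\le11$. Lemma 6 depends on the fact that a hypersurface separates the space of multipliers, so it does not decide when the bound $r-3$ can be lowered again. In particular, we do not know whether $r-\nu(r)$ is bounded.
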